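# The Price of Smoothing the Projection in Lower-Level Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods for lower-level constrained bilevel optimization differentiate the projection onto a convex set $\mathcal Y\subset\mathbb R^d$. Shi, Chang and Gu first smooth this projection with random noise, and the resulting Jacobian has a Lipschitz constant that grows with $d$. We ask how much of this price is due to the set and how much to the method.

We determine the optimal trade-off between error and smoothness, up to absolute constants, for the convex subsets of every sign-symmetric convex body. Three different exponents appear. Randomized smoothing is governed by the $\ell_1$ size of the body and unrestricted smoothing by its $\ell_2$ size. Smoothing by gradient maps, which includes all barrier, convex regularization and perturbation methods, is governed by its $\ell_{3/2}$ size. An explicit new smoother, based on a randomly weighted $\ell_{3/2}$ penalty, is optimal among gradient maps. It applies to every compact convex set, and its error at a point depends only on the projection of that point.

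## 1. Introduction

Lower-level constrained bilevel optimization (LCBO) is the problem

$$\min_x F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y),$$

where $\mathcal Y\subset\mathbb R^d$ is convex. Its hypergradient involves the Jacobian of the projection $\mathcal P_{\mathcal Y}$, which is usually discontinuous. Shi et al. (2024, Section 3.2) average $\mathcal P_{\mathcal Y}$ over a ball of radius $\delta$. This gives error $\delta$ and an $\mathcal O(d/\delta)$-Lipschitz Jacobian, and that constant restricts their step sizes.

The estimates of Duchi et al. (2012) reduce the constant to $\mathcal O(\sqrt d/\delta)$. Related methods perturb the objective linearly (Berthet et al., 2020; Khanduri et al., 2025) or add a barrier (Jiang et al., 2024). Pfrommer et al. (2024) ask whether such methods smooth the solution map of a quadratic program optimally. Their lower bound is one-dimensional, and the constants in their upper bounds depend on the dimension or the polytope. Samakhoana and Grimmer (2025) characterize optimal smoothings one derivative lower, where the aim is a function with Lipschitz gradient.

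In approximation theory, Lasry and Lions (1986) smooth scalar functions at no cost in dimension. Nemirovski and Semenov (1973) show that this fails for one further derivative. To our knowledge, it has not been asked how the best smoothing of a projection depends on the geometry of the constraint, or on the type of smoother.

**Table 1.** Lipschitz constant of the Jacobian needed for error $\delta$ on all convex subsets of the unit $\ell_p$ ball. Here $\delta$ is small and $d$ is large in terms of $\delta$.

| Smoother | $p=1$ | $p=3/2$ | $p=7/4$ | $p=2$ | Matching lower bound |
|---|---|---|---|---|---|
| Shi et al. (2024) | $d/\delta$ | $d/\delta$ | $d/\delta$ | $d/\delta$ | × |
| Duchi et al. (2012) | $\sqrt d/\delta$ | $\sqrt d/\delta$ | $\sqrt d/\delta$ | $\sqrt d/\delta$ | × |
| Best randomized smoothing (here) | $\delta^{-2}$ | $d^{1/3}\delta^{-2}$ | $d^{3/7}\delta^{-2}$ | $\sqrt d/\delta$ | ✓ |
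| Best gradient map (here) | $\delta^{-2}$ | $\delta^{-4}$ | $d^{2/7}\delta^{-4}$ | $\sqrt d/\delta$ | ✓ |
| Best map of any kind (here) | $\delta^{-2}$ | $\delta^{-4}$ | $\delta^{-8}$ | $\sqrt d/\delta$ | ✓ |

This paper makes three contributions.

1. We construct a feasible, non-expansive smoother whose guarantees do not involve $d$ (Theorem 3.2).
2. We find the optimal error of three classes of smoothers, for every sign-symmetric body and every smoothness level (Theorem 4.1). The classes are separated by powers of $d$.
3. We characterize when dimension-free smoothing is possible. For subsets of an ellipsoid with semi-axes $\alpha_i$, the three conditions are $\sum\alpha_i^2<\infty$, $\sum\alpha_i^6<\infty$ and $\alpha_i\to0$ (Corollary 5.1).

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\asymp$ for equality up to absolute constants. A map is *$L$-smooth* if it has an $L$-Lipschitz Jacobian. All constraint sets are nonempty, compact and convex. Such a set is *unconditional* if it is invariant under sign changes of the coordinates.

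Throughout, $\xi\in[-1,1]^d$ has independent coordinates with density $e^{-U(t)}=\frac{15}{16}(1-t^2)^2$. Direct integration gives

$$\mathbb E\,U'(\xi_i)=0,\qquad \mathbb E\,U'(\xi_i)^2=\mathbb E\,U''(\xi_i)=10. \tag{1}$$

### 2.1 Review of Smoothing Methods

The projection is the gradient of the convex function

$$\phi_{\mathcal Y}(z)=\max_{y\in\mathcal Y}\big\{\langle z,y\rangle-\tfrac12\|y\|^2\big\}.$$

Averaging its translates gives another gradient map. So does adding a barrier or a convex regularizer to the projection problem. This suggests three nested classes, which we index by the exponents that turn out to govern them.

**Definition 2.1.** Fix $\mathcal Y$ and $\sigma>0$.

- $\mathcal S_2$ consists of all $(1/\sigma)$-smooth maps $\mathbb R^d\to\mathbb R^d$.
- $\mathcal S_{3/2}$ consists of the gradient maps in $\mathcal S_2$.
- $\mathcal S_1$ consists of the *randomized smoothings* $z\mapsto\mathbb E\,\mathcal P_{\mathcal Y}(z+\zeta)$. The coordinates of $\zeta$ are identically distributed but may be dependent. The noise must make $\mathbb E\,\mathcal P_{\mathcal Z}(\cdot+\zeta)$ $(1/\sigma)$-smooth for every constraint set $\mathcal Z$.

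The method of Shi et al. is a randomized smoothing in this sense. Noise that is anisotropic or tailored to $\mathcal Y$ is covered by $\mathcal S_{3/2}$.

### 2.2 The Smoothing Problem

**Definition 2.2.** For an unconditional set $K$ and $q\in\{1,\frac32,2\}$, the optimal error is

$$\mathsf E_q(K,\sigma)=\sup_{\mathcal Y\subseteq K}\ \inf_{Q\in\mathcal S_q}\ \sup_{z\in\mathbb R^d}\|Q(z)-\mathcal P_{\mathcal Y}(z)\|.$$

The set $K$ records what is known about the size of the constraint. No symmetry is required of $\mathcal Y$. All our bounds use the quantity

$$\Phi_q(a)=\sum_{i=1}^d\min\{\sigma^2,\ \sigma^{2-q}|a_i|^q\}.$$

For $q=2$ this is the ideal risk of Donoho and Johnstone (1994).

## 3. Proposed Method

We give one smoother for each class. All proofs are in the Appendix.

### 3.1 Randomized Smoothing with Bounded Noise

**Proposition 3.1.** *Let $\mathcal Y\subseteq K$ with $K$ unconditional. The map $Q(z)=\mathbb E\,\mathcal P_{\mathcal Y}(z+\sigma\xi)$ is $(\sqrt{10}/\sigma)$-smooth, and $\|Q(z)-\mathcal P_{\mathcal Y}(z)\|^2\le4\max_K\Phi_1$ for all $z$.*

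### 3.2 Randomly Weighted Projection

Additive noise treats small and large coordinates alike. The following informal balance suggests how to do better. Suppose that a coordinate of size $a<\sigma$ receives noise of width $h<\sigma$. To stay $(1/\sigma)$-smooth, we damp its Jacobian to $h/\sigma$ by a penalty of curvature $\sigma/h$. The noise costs $ah$ and the penalty costs $\sigma a^2/h$. The best width is $h=\sqrt{\sigma a}$, with cost $\sigma^{1/2}a^{3/2}$.

The size $a$ is not known in advance. However, a penalty $|y_i|^{3/2}$ with a random weight supplies the right curvature and the right noise at every size. Define

$$r(t)=\int_0^t\sqrt{\frac{s}{1+s}}\,ds,\qquad \Omega_\xi(y)=\sigma^2\sum_{i=1}^d(2+\xi_i\operatorname{sgn}y_i)\,r\!\left(\frac{|y_i|}{\sigma}\right).$$

This penalty is convex and separable.

> **Algorithm 1: Randomly weighted projection**
>
> **Input:** $z\in\mathbb R^d$ and $\sigma>0$.
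> 1. Sample $\xi$.
> 2. Compute $y(z,\xi)=\arg\min_{y\in\mathcal Y}\{\frac12\|y-z\|^2+\Omega_\xi(y)\}$.
>
> **Output:** $y(z,\xi)$, an unbiased estimate of $Q_\sigma(z):=\mathbb E\,y(z,\xi)$.

**Theorem 3.2.** *For every $\mathcal Y$, the map $Q_\sigma$ takes values in $\mathcal Y$, is non-expansive, and is the gradient of a convex function. It is $(18/\sigma)$-smooth, and for all $z$,*

$$\|Q_\sigma(z)-\mathcal P_{\mathcal Y}(z)\|^2\le9\,\Phi_{3/2}\big(\mathcal P_{\mathcal Y}(z)\big).$$

The difficulty is the smoothness bound. The noise vanishes as $y_i\to0$, so a direct integration by parts loses an unbounded factor. We use the symmetry of the third derivative of the potential to integrate by parts mainly in whichever of its three directions carries the most noise.

### 3.3 Smoothing without a Potential

If the smoother need not be a gradient, the exponent improves again.

**Theorem 3.3.** *For every $\mathcal Y$ there is a $(19/\sigma)$-smooth map $Q$ such that, for all $z$,*

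$$\|Q(z)-\mathcal P_{\mathcal Y}(z)\|^2\le49\,\Phi_2\big(\mathcal P_{\mathcal Y}(z)\big).$$

The construction thresholds the projection and pairs it with a dual variable. It then applies the Lasry–Lions regularization, in the form given by Bernard (2010), and averages over the dual variable.

## 4. Optimality Analysis

Each of the three smoothers is optimal in its class.

**Theorem 4.1.** *For every $d$, every unconditional $K\subset\mathbb R^d$, every $\sigma>0$ and each $q\in\{1,\frac32,2\}$,*

$$\mathsf E_q(K,\sigma)^2\asymp\min\Big\{\max_{a\in K}\|a\|^2,\ \ \max_{a\in K}\sum_{i=1}^d\min\{\sigma^2,\sigma^{2-q}|a_i|^q\}\Big\}.$$

For $q=2$ the hardest sets are boxes, as in the estimation theory of Donoho et al. (1990).

**Lemma 4.2.** *Let $\mathcal Y=\prod_i[-a_i,a_i]$. Every $(1/\sigma)$-smooth $Q$ satisfies $\sup_z\|Q(z)-\mathcal P_{\mathcal Y}(z)\|^2\ge\Phi_2(a)/288$.*

For $q<2$ we also need long pyramids with a thin, high-dimensional base. A potential with Lipschitz Hessian cannot follow $\phi_{\mathcal Y}$ over the base, which is a quantitative form of the Nemirovski–Semenov obstruction. At the apex there is no such discrepancy. The difference must show up as an error in the gradient along the axis.

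**Remark 4.3.** The upper bounds hold for each $\mathcal Y$, while Theorem 4.1 concerns the worst subset of $K$. Particular sets can be easier, and we do not give a formula for each individual set. Theorem 3.3 is an existence result. Algorithm 1 needs one strongly convex solve over $\mathcal Y$ per sample.

## 5. Applications

### 5.1 Dimension-Free Smoothing

Let $K_d\subset\mathbb R^d$ be unconditional sets with $\max_{K_d}\|a\|=1$. Call the class $\mathcal S_q$ *dimension-free* on this family if $\sup_d\mathsf E_q(K_d,\sigma)\to0$ as $\sigma\to0$.

**Corollary 5.1.** *For $q\in\{1,\frac32\}$, the class $\mathcal S_q$ is dimension-free if and only if the sets $K_d$ are uniformly bounded in $\ell_q$. For balls and ellipsoids, the necessary and sufficient conditions are as follows.*

| Family | Randomized | Gradient | Unrestricted |
|---|---|---|---|
| Unit $\ell_p$ balls, $1\le p\le2$ | $p=1$ | $p\le3/2$ | $p<2$ |
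| Ellipsoids with semi-axes $1=\alpha_1\ge\alpha_2\ge\cdots$ | $\sum\alpha_i^2<\infty$ | $\sum\alpha_i^6<\infty$ | $\alpha_i\to0$ |

The two constraints in the experiments of Shi et al. behave differently. For the $\ell_1$ ball of radius $R$, Theorem 3.2 gives error $\delta$ with smoothness $\mathcal O(R/\delta^2)$ in every dimension. For a cube and small $\delta$, Lemma 4.2 shows that every method needs $\Omega(\sqrt d/\delta)$.

### 5.2 A Smooth Hyperobjective for LCBO

We use the assumptions of Shi et al.:

- $\nabla f$ is Lipschitz and $\|\nabla_yf\|\le C_{fy}$.
- $g$ is $C^2$ and $\mu_gI\preceq\nabla^2_{yy}g\preceq L_gI$.
- $\nabla^2_{xy}g$ is bounded, and $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz.

Put $\eta=1/L_g$ and define

$$y_\sigma(x)=Q_\sigma\big(y_\sigma(x)-\eta\nabla_yg(x,y_\sigma(x))\big),\qquad F_\sigma(x)=f(x,y_\sigma(x)).$$

**Corollary 5.2.** *The point $y_\sigma(x)\in\mathcal Y$ is uniquely defined. The gradient $\nabla F_\sigma$ is $C(1+1/\sigma)$-Lipschitz, where $C$ depends only on the constants in the assumptions. Moreover,*

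$$|F_\sigma(x)-F(x)|\le3C_{fy}\frac{L_g}{\mu_g}\sqrt{\Phi_{3/2}(y^*(x))}.$$

At every $x$ where $y^*(x)$ has at most $k$ nonzero entries, the error is therefore $\mathcal O(\sigma\sqrt k)$. This holds for any $\mathcal Y$, without knowledge of the support and without a factor $\log d$.

## 6. Conclusion

The price of smoothing a projection depends on both the size of the constraint and the structure imposed on the smoother. Randomized smoothing, gradient maps and unrestricted maps correspond exactly to the exponents $1$, $3/2$ and $2$. Random weights on an $\ell_{3/2}$ penalty attain the middle exponent, and no barrier, convex regularizer or additive noise improves on it in the worst case.

# Appendix

By rescaling space, we take $\sigma=1$ in Appendices A–E.

## A. Proof of Proposition 3.1

Let $\pi$ be the density of $\xi$. By (1), $\|\partial_u\pi\|_{L^1}\le\sqrt{10}\,\|u\|$. We have

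$$\nabla Q(z)=\int\nabla\mathcal P_{\mathcal Y}(w)\,\pi(w-z)\,dw,$$

and $\|\nabla\mathcal P_{\mathcal Y}\|\le1$ almost everywhere. Hence $Q$ is $\sqrt{10}$-smooth.

Put $v=\mathcal P_{\mathcal Y}(z+\xi)-\mathcal P_{\mathcal Y}(z)$, so that $v/2\in K$. Firm non-expansiveness gives $\|v\|^2\le\langle\xi,v\rangle\le\|v\|_1$. Therefore

$$\|v\|^2\le\sum_i(2|v_i|-v_i^2)\le\sum_i\min\{1,2|v_i|\}\le4\Phi_1(v/2).$$

Jensen's inequality finishes the proof. ∎

## B. Proof of Theorem 3.2

### B.1 The Error Bound

Write $y=y(z,\xi)$ and $y^0=\mathcal P_{\mathcal Y}(z)$. Adding the strong convexity inequalities of the two minimization problems gives

$$\|y-y^0\|^2\le\Omega_\xi(y^0)-\Omega_\xi(y).$$

Each summand of $\Omega_\xi$ is nonnegative and $3$-Lipschitz, and its value at $t$ is at most $2|t|^{3/2}$. So coordinate $i$ contributes at most

$$\min\{2|y_i^0|^{3/2},\ 3|y_i-y_i^0|\}\le\min\{2|y_i^0|^{3/2},\tfrac92\}+\tfrac12(y_i-y_i^0)^2.$$

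Thus $\|y-y^0\|^2\le9\Phi_{3/2}(y^0)$ for every $\xi$. Averaging gives the error bound, and $Q_1(z)\in\mathcal Y$ by convexity.

### B.2 An Integration by Parts Formula

The next lemma is the finite-dimensional analogue of Skorokhod's isometry (see Nualart, 2006). Write $\bar U(\xi)=\sum_iU(\xi_i)$.

**Lemma B.1.** *Let $X$ be a smooth vector field on $[-1,1]^d$. Put $D=\langle X,\nabla_\xi\rangle$ and $S=\langle X,\nabla\bar U\rangle-\operatorname{div}X$. Then $\mathbb E[DG]=\mathbb E[GS]$ for every smooth $G$, and*

$$\mathbb E S^2=\mathbb E\sum_iU''(\xi_i)X_i^2+\mathbb E\operatorname{tr}\big((\nabla X)^2\big).$$

*Proof.* Both $\pi$ and $\nabla\pi$ vanish on the boundary of the cube, and so does $\pi S=-\operatorname{div}(\pi X)$. Integration by parts therefore gives the first identity, and also $\mathbb ES^2=\mathbb E[DS]$. Now

$$DS=\langle X,\nabla^2\bar U\,X\rangle+\langle(\nabla X)X,\nabla\bar U\rangle-D\operatorname{div}X.$$

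The middle term has expectation

$$\mathbb E\operatorname{div}\big((\nabla X)X\big)=\mathbb E\big[D\operatorname{div}X+\operatorname{tr}((\nabla X)^2)\big].\qquad∎$$

### B.3 Reduction to Smooth Data

For $\tau>0$ define

$$\ell(t)=\sqrt{t^2+\tau^2},\qquad h=\sqrt{\frac{\ell}{1+\ell}},\qquad m=\frac1{2\sqrt\ell\,(1+\ell)^{3/2}},\qquad\rho(t)=\int_0^tm.$$

Then $h'=\ell'm$, $0<h<1$ and $hm=\frac12(1-h^2)^2$. It follows that

$$|h'|\le m,\qquad|hh'|\le\tfrac12,\qquad h(1+m)\ge\tfrac12. \tag{2}$$

Let $\Omega^\tau_\xi(y)=\sum_i\int_0^{y_i}(2\rho+\xi_ih)$. Its summands are smooth and $3$-Lipschitz, with second derivative at least $m$. As $\tau\to0$, it converges locally uniformly to $\Omega_\xi$.

Let $b_n$ be the convolution of $n\operatorname{dist}(\cdot,\mathcal Y)^2$ with an even mollifier of radius $1/n$. It is smooth and convex. It is at least $n\operatorname{dist}(\cdot,\mathcal Y)^2$ everywhere and at most $1/n$ on $\mathcal Y$. Define

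$$y^{(n)}(z,\xi)=\arg\min_{y\in\mathbb R^d}\big\{\tfrac12\|y-z\|^2+b_n(y)+\Omega_\xi^{1/n}(y)\big\}.$$

For fixed $z$, comparison with a point of $\mathcal Y$ bounds these minimizers uniformly in $n$ and $\xi$. Every cluster point lies in $\mathcal Y$ and solves the problem of Algorithm 1. Hence $\mathbb E\,y^{(n)}(\cdot,\xi)\to Q_1$ pointwise.

By the Arzelà–Ascoli theorem, it suffices to show that each $\mathbb E\,y^{(n)}$ is $18$-smooth, with a symmetric Jacobian between $0$ and $I$. Fix $n$ and $z$, and write $y=y^{(n)}(z,\xi)$.

Put $h_i=h(y_i)$, $h_i'=h'(y_i)$ and $H=\operatorname{diag}(h_i)$. By the implicit function theorem, $y$ is smooth in $(z,\xi)$, with

$$J:=\nabla_zy=\Big(I+\nabla^2b_n(y)+\operatorname{diag}\big(2m(y_i)+\xi_ih_i'\big)\Big)^{-1},\qquad\nabla_\xi y=-JH. \tag{3}$$

So $J$ is symmetric and $0\preceq J\preceq I$. By (2), also $J\preceq2H$. Therefore

$$J=H^{1/2}MH^{1/2}\ \text{ with }\ 0\preceq M\preceq2I,\qquad\|H^{-1/2}Jv\|\le2\|H^{1/2}v\|\ \text{ for all }v. \tag{4}$$

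### B.4 The Third Derivative

The trilinear form $T=\nabla_zJ$ is symmetric, because $y(\cdot,\xi)$ is a gradient. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). It is thus enough to prove $|\mathbb E\,T[u,u,u]|\le18$ for every unit vector $u$.

For $s\ge0$ put

$$u_s=e^{-sH^2}u,\qquad X_s=Hu_s,\qquad w_s=H^2u_s.$$

Since $\frac{d}{ds}u_s=-w_s$, the symmetry of $T$ gives

$$T[u,u,u]=3\int_0^\infty T[w_s,u_s,u_s]\,ds. \tag{5}$$

We have $h\ge h(0)>0$, so the integrands below decay exponentially in $s$ and Fubini's theorem applies.

Regard $X_s$ as a vector field in $\xi$, and let $D_s$ and $S_s$ be as in Lemma B.1. By (3), $D_sy=-Jw_s$. The matrix $J$ depends on $\xi$ both through $y$ and explicitly, so

$$D_sJ=-T[w_s,\cdot,\cdot]-J\operatorname{diag}(X_{s,i}h_i')J.$$

Also $(D_su_s)_i=2s\,h_ih_i'\,u_{s,i}(Jw_s)_i$. With $G_s=\langle u_s,Ju_s\rangle$, we obtain

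$$T[w_s,u_s,u_s]=-D_sG_s-R_s+2\tilde R_s, \tag{6}$$

where

$$R_s=\sum_iX_{s,i}h_i'(Ju_s)_i^2,\qquad\tilde R_s=2s\sum_ih_ih_i'u_{s,i}(Jw_s)_i(Ju_s)_i.$$

Let $A_s=\|H^{1/2}u_s\|^2=\sum_iu_i^2h_ie^{-2sh_i^2}$. For every $\xi$ we have $A_s\le s^{-1/2}$ and

$$\int_0^\infty\|X_s\|^2ds=\frac12,\qquad\int_0^\infty A_s^2\,ds\le\frac14,\qquad\int_0^\infty s^{3/2}\|H^{5/2}u_s\|^2ds=\frac{\Gamma(5/2)}{2^{5/2}}<\frac14. \tag{7}$$

The middle bound uses Jensen's inequality with weights $u_i^2$. We now bound the three terms of (6).

**The first term.** By (3), $\nabla_\xi X_s=-BJH$, where

$$B=\operatorname{diag}\big(u_ih_i'(1-2sh_i^2)e^{-sh_i^2}\big).$$

Using (4) and then (2),

$$\operatorname{tr}\big((\nabla_\xi X_s)^2\big)=\operatorname{tr}\big((H^2BM)^2\big)\le4\|H^2B\|_F^2\le\sum_iu_i^2h_i^2(1-2sh_i^2)^2e^{-2sh_i^2}.$$

The right side integrates to $1/2$. Moreover $\int_0^\infty X_{s,i}^2\,ds=u_i^2/2$ for every $\xi$. Lemma B.1 and (1) therefore give

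$$\int_0^\infty\mathbb ES_s^2\,ds\le5+\tfrac12.$$

By (4), $0\le G_s\le2A_s$. The Cauchy–Schwarz inequality and (7) yield

$$\int_0^\infty|\mathbb E[D_sG_s]|\,ds=\int_0^\infty|\mathbb E[G_sS_s]|\,ds\le\sqrt{11/2}.$$

**The second term.** By (2) and (4),

$$|R_s|\le\tfrac12\|X_s\|\,\|H^{-1/2}Ju_s\|^2\le2\|X_s\|A_s.$$

By (7), its integral is at most $1/\sqrt2$.

**The third term.** In the same way,

$$|\tilde R_s|\le s\|X_s\|\,\|H^{-1/2}Jw_s\|\,\|H^{-1/2}Ju_s\|\le4s\|X_s\|\,\|H^{5/2}u_s\|A_s^{1/2}\le4\|X_s\|\,s^{3/4}\|H^{5/2}u_s\|.$$

By (7), its integral is at most $\sqrt2$.

Substituting the three bounds into (5) and (6) gives

$$|\mathbb E\,T[u,u,u]|\le3\big(\sqrt{11/2}+1/\sqrt2+2\sqrt2\big)<18.\qquad∎$$

## C. Proof of Theorem 3.3

### C.1 The Lasry–Lions Operator

For a function $V$ on Euclidean space, let

$$I_tV(v)=\inf_w\Big\{V(w)+\frac{\|v-w\|^2}{2t}\Big\},\qquad\check I_tV=-I_t(-V).$$

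Following Bernard (2010), put $\mathcal LV=\check I_1I_2\check I_1V$. We recall the two properties that we need.

**Lemma C.1.** *Suppose $V_-\le V\le V_+$, where $V_\pm$ are quadratics with Hessians $\pm\kappa I$ and $0<\kappa<1$. Then $V_-\le\mathcal LV\le V_+$, and $\mathcal LV$ has a $1$-Lipschitz gradient.*

*Proof.* Each of $V_\pm$ has the form $c+\|v-v_1\|^2/(2\lambda)$ with $|\lambda|>1$. The three operations change $\lambda$ by $-1$, $+2$ and $-1$, so $\mathcal LV_\pm=V_\pm$. They preserve order, which gives the bounds and the finiteness of all intermediate functions.

The function $\mathcal LV+\frac12\|\cdot\|^2$ is a supremum of affine functions, hence convex. With $\tilde V=I_2\check I_1V$, the function $\tilde V-\frac14\|\cdot\|^2$ is concave, and

$$\mathcal LV(v)-\tfrac12\|v\|^2=\sup_w\big\{\tilde V(w)-\tfrac14\|w\|^2-\|v-w/2\|^2\big\}.$$

This is a partial supremum of a jointly concave function, hence concave. A function that is both $1$-semiconvex and $1$-semiconcave has a $1$-Lipschitz gradient. ∎

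### C.2 The Construction

Let $\theta(y)_i=\operatorname{sgn}(y_i)(|y_i|-1)_+$. On pairs $v=(z,p)\in\mathbb R^{2d}$, define

$$V(z,p)=\tfrac16\langle p,\theta(\mathcal P_{\mathcal Y}(z))\rangle,\qquad W=\mathcal LV,\qquad Q(z)=6\,\mathbb E\,\nabla_pW(z,\xi).$$

Fix $v^0=(z^0,p^0)$ with $p^0\in[-1,1]^d$. Put $y^0=\mathcal P_{\mathcal Y}(z^0)$ and $\varrho=\sqrt{\Phi_2(y^0)}=\|y^0-\theta(y^0)\|$. For another point $z$, put $y=\mathcal P_{\mathcal Y}(z)$ and $t=\|z-z^0\|$.

The maps $\theta$ and $\sqrt{\Phi_2}$ are $1$-Lipschitz. So $\theta(y)-\theta(y^0)$ has norm at most $t$ and at most $\varrho^2+(\varrho+t)^2$ nonzero entries. Its $\ell_1$ norm is therefore at most $(2\varrho+t)t$. With the linear function $V^0(z,p)=\frac16\langle p,\theta(y^0)\rangle$, we get

$$6|V(v)-V^0(v)|\le(2\varrho+t)t+t\|p-p^0\|\le\varrho^2+\tfrac52\|v-v^0\|^2.$$

Apply Lemma C.1 with $\kappa=5/6$. The same bound then holds for $W-V^0$, and $\nabla W$ is $1$-Lipschitz. A central difference of step $s>0$ gives

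$$2s\,\|\nabla(W-V^0)(v^0)\|\le\tfrac13\varrho^2+\tfrac56s^2+s^2.$$

Take $s=\varrho/2$, or let $s\to0$ if $\varrho=0$. This shows $\|\nabla(W-V^0)(v^0)\|\le\varrho$. Averaging over $p^0=\xi$ gives $\|Q(z^0)-\theta(y^0)\|\le6\varrho$, and hence $\|Q(z^0)-y^0\|\le7\varrho$.

Finally, for a unit vector $u$, integration by parts gives

$$\langle u,Q(z)\rangle=6\,\mathbb E\big[W(z,\xi)\langle u,\nabla\bar U(\xi)\rangle\big].$$

By (1), the gradient of this function is $6\sqrt{10}$-Lipschitz, and $6\sqrt{10}<19$. ∎

## D. Proof of Lemma 4.2

Put $b_i=\frac12\min\{a_i,1\}$. Choose the coordinates $z_i$ independently and uniformly from $\{a_i-b_i,\ a_i,\ a_i+b_i\}$.

Fix all coordinates except the $i$th. Over these three points, the second difference of $(\mathcal P_{\mathcal Y})_i$ is $-b_i$. That of $Q_i$ has magnitude at most $b_i^2\le b_i/2$. By the Cauchy–Schwarz inequality, the three squared errors in coordinate $i$ sum to at least $b_i^2/24$. Hence

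$$\mathbb E\|Q(z)-\mathcal P_{\mathcal Y}(z)\|^2\ge\sum_i\frac{b_i^2}{72}=\frac{\Phi_2(a)}{288}.\qquad∎$$

## E. Proof of Theorem 4.1

Let $\mathcal R^2$ denote the right side of the theorem. We may assume $\mathcal R>0$.

### E.1 Upper Bounds

Apply Proposition 3.1 and Theorems 3.2 and 3.3 at scale $19$. This multiplies $\Phi_q$ by at most $19^2$. For $q<2$ the smoothers take values in $\mathcal Y$, so their error is also at most $2\max_K\|a\|$. For $q=2$ we already have $\Phi_2(a)\le\|a\|^2$. Thus $\mathsf E_q=\mathcal O(\mathcal R)$.

### E.2 Reduction to a Pyramid

For each $a\in K$, the set $K$ contains the box $\prod_i[-|a_i|,|a_i|]$. Lemma 4.2 therefore settles $q=2$. Now let $q<2$.

Average nonnegative maximizers of $\|\cdot\|$ and of $\Phi_q$ over $K$. This gives $a\in K$ with

$$\|a\|^2\ge\mathcal R^2/4,\qquad\Phi_q(a)\ge\mathcal R^2/4.$$

Relabel the coordinates so that $a_1\ge a_2\ge\dots\ge0$. If $\Phi_2(a)\ge10^{-4}\mathcal R^2$, Lemma 4.2 again suffices. Otherwise $\Phi_2(a)<\|a\|^2$, so $a_1>1$ and

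$$1\le\Phi_2(a)<10^{-4}\mathcal R^2. \tag{8}$$

The part of $a$ on the odd coordinates has norm at least $\|a\|/\sqrt2\ge\mathcal R/3$. Let $e$ be its unit direction. Put $\beta_i=\min\{a_i,1\}$ for even $i$ and $\beta_i=0$ for odd $i$. By the ordering and (8),

$$\sum_i\beta_i^q\ge\tfrac12\big(\Phi_q(a)-1\big)\ge\mathcal R^2/9. \tag{9}$$

For $0<\Delta\le\mathcal R/3$ and $0\le b\le\beta$, consider the pyramid

$$\mathcal Y=\{t\Delta e+x:\ 0\le t\le1,\ |x_i|\le tb_i\text{ for all }i\}.$$

It is contained in $K$. The relative height $t(z)=\langle\mathcal P_{\mathcal Y}(z),e\rangle/\Delta$ is the maximizer in

$$\phi_{\mathcal Y}(z)=\max_{0\le t\le1}\Big\{t\Delta\langle z,e\rangle-\tfrac12t^2\Delta^2+\sum_i\max_{|x_i|\le tb_i}\big(z_ix_i-\tfrac12x_i^2\big)\Big\}. \tag{10}$$

### E.3 Gradient Maps

Take $\Delta=\mathcal R/600$. By (9), there is $\lambda\in(0,1/200]$ such that $b=\lambda\beta$ and $\gamma_i=\sqrt{b_i/200}$ satisfy

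$$\sum_ib_i\gamma_i=200\sum_i\gamma_i^3=\Delta^2.$$

Since $b_i\le1/200$, we have $b_i\le\gamma_i$, and so $\|b\|^2\le\Delta^2$.

Let $x$ satisfy $\gamma_i\le|x_i|\le7\gamma_i$ for all $i$. Then $x\perp e$, and at $z=se+x$ the objective in (10) equals

$$t\Big(s\Delta+\sum_ib_i|x_i|\Big)-\tfrac12t^2\big(\Delta^2+\|b\|^2\big).$$

The maximizer is $t=0$ for $s=-7\Delta$, and $t=1$ for $s=\Delta$. Hence, for a constant $c$ independent of $x$,

$$\phi_{\mathcal Y}(x+\Delta e)-\phi_{\mathcal Y}(x-7\Delta e)=c+\sum_ib_i|x_i|. \tag{11}$$

Suppose that $Q=\nabla\psi$ is $1$-smooth and has uniform error $\varepsilon$. Integrating along $e$ shows that

$$G(x)=\psi(x+\Delta e)-\psi(x-7\Delta e)$$

differs from (11) by at most $8\Delta\varepsilon$ at all such $x$.

Let $X$ and $X'$ have independent coordinates, with $X_i$ uniform on $\{\pm5\gamma_i\}$ and $X_i'$ uniform on $\{\pm\gamma_i,\pm7\gamma_i\}$. Their first two moments agree, whereas $\mathbb E|X_i|-\mathbb E|X_i'|=\gamma_i$. By (11),

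$$\mathbb EG(X)-\mathbb EG(X')\ge\Delta^2-16\Delta\varepsilon.$$

For the opposite bound we use Lindeberg's replacement argument. Exchange one coordinate at a time, and expand $G$ to second order in that coordinate at $0$. The polynomial terms cancel in expectation. The Hessian of $G$ is $2$-Lipschitz, so

$$|\mathbb EG(X)-\mathbb EG(X')|\le\frac13\sum_i\big(\mathbb E|X_i|^3+\mathbb E|X_i'|^3\big)=\frac{125+172}{3}\sum_i\gamma_i^3\le\frac{\Delta^2}{2}.$$

Therefore $\varepsilon\ge\Delta/32$, which proves the case $q=3/2$.

### E.4 Randomized Smoothing

Let $\zeta$ be as in Definition 2.1. Apply its smoothness condition to the segment $[0,n]$ of the first coordinate axis. It follows that $s\mapsto\mathbb P(0\le s+\zeta_1<n)$ is $1$-Lipschitz. Letting $n\to\infty$ shows that $\zeta_1$ has a density bounded by $1$. The coordinates are identically distributed, so

$$\mathbb E\min\{1,|\zeta_i|\}\ge\tfrac14\qquad\text{for all }i. \tag{12}$$

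Take $\Delta=\mathcal R/3$ and $\kappa=1/100$. By (9), there is $\lambda\in(0,1]$ such that $b=\lambda\beta$ satisfies $\sum_ib_i=\Delta^2$. By (8), $\|b\|^2\le\kappa\Delta^2$. Define

$$N(z)=\frac{\langle z,e\rangle}{\Delta}+\frac1{\Delta^2}\sum_ib_i|z_i|,\qquad\chi(s)=\min\{1,s_+\}.$$

The derivative in $t$ of the objective in (10) is

$$\Delta\langle z,e\rangle-t\Delta^2+\sum_ib_i(|z_i|-tb_i)_+.$$

It lies between $\Delta^2(N(z)-t-\kappa)$ and $\Delta^2(N(z)-t)$. Hence $|t(z)-\chi(N(z))|\le\kappa$.

Suppose that the smoothing has uniform error at most $\kappa\Delta$. Then

$$\big|\mathbb E\chi(N(z+\zeta))-\chi(N(z))\big|\le3\kappa\qquad\text{for all }z.$$

The variable $Z_z=N(z+\zeta)-N(z)$ is unchanged when $z$ is translated along $e$. Translate first so that $N(z)=0$, and then so that $N(z)=1$. This gives $\mathbb E\chi(Z_z)\le3\kappa$ and $\mathbb E\chi(-Z_z)\le3\kappa$. Thus $\mathbb E\min\{1,|Z_z|\}\le6\kappa$ for all $z$.

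Let $\mathbf 1$ be the all-ones vector. A direct computation gives

$$Z_0-\tfrac12(Z_{\mathbf 1}+Z_{-\mathbf 1})=\frac1{\Delta^2}\sum_ib_i\min\{1,|\zeta_i|\}\in[0,1].$$

This variable is at most the sum of the three variables $\min\{1,|Z_z|\}$ for $z\in\{0,\pm\mathbf 1\}$. Its mean is therefore at most $18\kappa<1/4$, which contradicts (12). So the error exceeds $\mathcal R/300$, which proves the case $q=1$. ∎

## F. Proof of Corollary 5.1 and Table 1

For $\sigma\le1$ and $\|a\|\le1$,

$$\sigma^2\|a\|_q^q\le\Phi_q(a)\le\sigma^{2-q}\|a\|_q^q.$$

Together with Theorem 4.1, this proves the criterion for $q<2$.

**Ellipsoids.** For $q<2$, Hölder's inequality shows that the largest $\ell_q$ norm on the ellipsoid is $\|(\alpha_1,\dots,\alpha_d)\|_{2q/(2-q)}$. The exponent is $2$ for $q=1$ and $6$ for $q=3/2$.

For $q=2$, we have $\Phi_2\le k\sigma^2+\alpha_{k+1}^2$ on the ellipsoid for every $k$, so $\alpha_i\to0$ is sufficient. If instead $\alpha_i\ge\alpha>0$ for all $i$, the vector $\alpha\mathbf 1/\sqrt d$ has $\Phi_2=\alpha^2$ for large $d$.

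**Balls.** Let $K$ be the unit $\ell_p$ ball. If $\sigma\le d^{-1/p}$, then $\max_K\Phi_q=d\sigma^2$. If $d^{-1/p}\le\sigma\le1$, then

$$\max_K\Phi_q\asymp\begin{cases}\sigma^{2-p},&p\le q,\\ \sigma^{2-q}d^{1-q/p},&p\ge q.\end{cases}$$

In the first case, each summand is at most $\sigma^{2-p}|a_i|^p$. A vector with $\lfloor\sigma^{-p}\rfloor$ entries equal to $\sigma$ attains at least half of the resulting bound. The second case is Hölder's inequality, with equality at $d^{-1/p}\mathbf 1$.

This gives the remaining condition $p<2$. Solving $\max_K\Phi_q\asymp\delta^2$ for $1/\sigma$ gives the last three rows of Table 1. ∎

## G. Proof of Corollary 5.2

The map $Z(x,y)=y-\eta\nabla_yg(x,y)$ is a $(1-\eta\mu_g)$-contraction in $y$, and $Q_\sigma$ is non-expansive with values in $\mathcal Y$. So $y_\sigma(x)\in\mathcal Y$ exists and is unique. Since $y^*=\mathcal P_{\mathcal Y}(Z(x,y^*))$, Theorem 3.2 gives

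$$\|y_\sigma-y^*\|\le(1-\eta\mu_g)\|y_\sigma-y^*\|+3\sqrt{\Phi_{3/2}(y^*)}.$$

The error bound follows from $\|\nabla_yf\|\le C_{fy}$.

By the implicit function theorem,

$$\nabla y_\sigma=\big(I-\nabla Q_\sigma(Z)\nabla_yZ\big)^{-1}\nabla Q_\sigma(Z)\nabla_xZ.$$

The inverse has norm at most $L_g/\mu_g$, and the other factors are bounded independently of $\sigma$ and $d$. Hence $y_\sigma$ is $\mathcal O(1)$-Lipschitz. By Theorem 3.2 and the assumptions on $g$, each factor is then $\mathcal O(1+1/\sigma)$-Lipschitz in $x$. The same holds for $\nabla F_\sigma=\nabla_xf+(\nabla y_\sigma)^\top\nabla_yf$, because $\nabla f$ is Lipschitz and $\nabla_yf$ is bounded. ∎
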